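\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Rw}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Mc}{\mathfrak{M}}
\newcommand{\lT}{\underline{\mathsf{T}}}
\newcommand{\uT}{\overline{\mathsf{T}}}
\newcommand{\lJ}{\underline{J}}
\newcommand{\uJ}{\bar{J}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
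\newcommand{\aff}{\mathsf{aff}}
\newcommand{\cav}{\mathsf{cav}}
\newcommand{\vex}{\mathsf{vex}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\two}[1]{\langle #1\rangle}
\newcommand{\res}{\mathcal{O}(\underline{N}^{-1/2})}

\title{\bf Existence of Values in Zero-Sum Mean-Field Team Games:\\
A Reachability-based Classification of Stagewise Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines which stagewise assumptions guarantee a value in a finite-horizon zero-sum mean-field team game without common randomness.
Guan, Afshari and Tsiotras proved that the value exists under independent dynamics and concave-convex rewards, and asked for more general conditions.
We fix finite state and action spaces with at least two elements each, and consider classes of games whose Lipschitz kernels and rewards are chosen freely at each time from two given sets.
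We require only that the first set contain the independent kernels and that the second be closed under nonnegative scaling and affine shifts.
We prove that exactly nine such classes are maximal for the existence of the value.
One of them extends the known theorem to convex coupling within each team.
In the other eight, every value function is additively separable.
A class that lies in none of the nine contains a game of horizon at most six without a value, and six is optimal when some team has at least three states.
The gap in this game persists in large finite populations, even under non-identical strategies.
\end{abstract}

\section{Introduction}

Competition between two large groups of cooperating agents appears in security, epidemic control and multi-robot systems.
The zero-sum mean-field team game (ZS-MFTG) of \citet{guan2023} models such a competition, and its infinite-population limit is a deterministic game between two coordinators.
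If the lower and upper values of this game agree, the coordinators' strategies give an approximate equilibrium between the finite teams.
If they differ, the outcome depends on which team must commit first.

\citet[Theorem~1]{guan2023} show that the two values agree when the agents move independently and the rewards are concave-convex.
They also give a numerical example with coupled dynamics in which the values differ, and they leave more general existence conditions as an open direction.
The question matters because independent dynamics exclude congestion, contagion and attrition.
In this work, we ask how far the existence theorem can be extended by conditions of the same kind, namely conditions imposed separately on each transition kernel and each reward.

Two difficulties stand in the way of a complete answer:
\begin{enumerate}
\item Convexity is not \emph{necessary} for a saddle point. Any family of functions that have saddle points and that is preserved by backward induction yields an existence theorem, and all such families must be accounted for.
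\item The counterexamples cannot be \emph{designed} freely. They must be assembled from the kernels and rewards that a given condition admits, and these may be nonsmooth and coupled only on a small set of distributions.
\end{enumerate}

\subsection{Main Contributions}

We represent a stagewise condition by a \emph{model class}.
It consists of a set of Lipschitz kernels that includes the independent ones, and a set of Lipschitz rewards that is closed under nonnegative scaling and affine shifts.
The games of the class use these kernels and rewards in any order.
Our main result, Theorem~\ref{thm:main}, states that all games of a class have a value if and only if the class lies in one of the nine classes of Table~\ref{tab:nine}.
None of the nine contains another.

The result locates the limit of the known theorem.
As soon as a model class has one reward that is not additively separable, such as a bilinear reward, all its rewards must be concave-convex and neither team may influence the reachable set of the other.
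Coupling within a team is then allowed exactly when its reachability correspondence has a convex graph.
Coupling across the teams is possible in the other eight classes, but there each coordinator has a dominant move at every step of the dynamic program.

Outside the nine classes, a game without a value always exists with horizon at most six.
Six cannot be replaced by five when some team has at least three states (Theorem~\ref{thm:six}).
The same nine classes decide whether the gap between the upper and lower values of the \emph{finite}-population games vanishes as the teams grow (Theorem~\ref{thm:finite}).
These are statements about classes: an individual game outside the nine classes may still have a value.

\subsection{Related Work}

\paragraph{Mean-field team games.}
The mean-field sharing structure is due to \citet{arabneydi2014}.
We take the two-team model, the reachability form of the dynamic program and the finite-population estimates from \citet{guan2023}.
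Their proof of existence already works with convex correspondences, so sufficiency for our first class follows their argument.
The later work of \citet{jeloka2025} again obtains existence from independent dynamics and a saddle-shaped reward.
We are not aware of an earlier converse for this model.

\paragraph{Other existence results.}
Equilibria between mean-field teams can be obtained by allowing randomization at the team level~\citep{shao2024,lambrecht2025}.
\citet{sanjari2022} prove existence for exchangeable teams under a different information structure, and \citet{cosso2019} treat continuous time under an Isaacs condition.
Our setting differs in that time is discrete, the agents observe both mean-fields, and they only randomize privately.

\paragraph{Pure saddle points.}
Besides the minimax theorem~\citep{sion1958}, a classical source of pure optimal strategies is additivity of rewards and transitions~\citep{raghavan1985}.
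Our eight separable classes rest on the same principle, and the task is to find all couplings that preserve additivity.
Requiring a saddle point in every subgame goes back to work on matrices by \citet{shapley1964} and \citet{gurvich1990}; Definition~\ref{def:stable} is a continuous relative of that requirement.
The form of our theorem, a finite list of maximal classes closed under composition, is modeled on the results of \citet{post1941} and \citet{schaefer1978}, although we do not use them.

\subsection{Road Map}
\begin{enumerate}
\item Section~\ref{sec:form} recalls the coordinator game and defines model classes.
\item Section~\ref{sec:coupling} measures coupling through the \textbf{support functions} of the reachable sets and lists the nine classes.
\item Section~\ref{sec:main} proves the \textbf{classification}, the optimality of the horizon, and the finite-population version.
\item Section~\ref{sec:ex} applies the results to three examples.
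\end{enumerate}

\subsection{Notations}
The simplex over a finite set $E$ is $\P(E)$, and $\delta_e$ is the point mass at $e$.
A function $W$ on $\P(\X)\times\P(\Y)$ is \emph{separable} if $W(\mu,\nu)=A(\mu)+B(\nu)$, and \emph{one-sided} if it depends on $\mu$ only or on $\nu$ only.
It is \emph{concave-convex} if it is concave in $\mu$ and convex in $\nu$.
Given $\mu^0,\mu^1,\nu^0,\nu^1$, we write $\mu^p=(1-p)\mu^0+p\mu^1$ and $\nu^q=(1-q)\nu^0+q\nu^1$, and call
\[
w(p,q)=W(\mu^p,\nu^q),\qquad (p,q)\in[0,1]^2,
\]
a \emph{slice} of $W$. The function $W$ is separable if and only if every slice satisfies
\begin{equation}\label{eq:mixed}
w(0,0)+w(1,1)=w(0,1)+w(1,0).
\end{equation}
In examples, the states are $x^1,x^2,\dots$ and $y^1,y^2,\dots$, and we set $\xi=\mu(x^1)$ and $\zeta=\nu(y^1)$.
The distribution with mass $s$ on a team's first state and $1-s$ on its second state is denoted by $\two{s}$.

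\section{Problem Formulation}\label{sec:form}

\subsection{Dynamics and Rewards}
The maximizing Blue team has individual state and action spaces $\X$ and $\U$, and the minimizing Red team has $\Y$ and $\V$.
These four sets are fixed and finite, and each has at least two elements.
The mean-fields (MFs) of the teams are $\mu\in\P(\X)$ and $\nu\in\P(\Y)$.
A \emph{stage} is a pair $k=(f,g)$ of transition kernels $f(x'|x,u,\mu,\nu)$ and $g(y'|y,v,\mu,\nu)$.
It is \emph{independent} if neither kernel depends on $(\mu,\nu)$.
A \emph{reward} is a real function $r(\mu,\nu)$.
Any dependence on the ratio of the team sizes is absorbed into $f$, $g$ and $r$.

\begin{assumption}\label{as:lip}
Every kernel and every reward is Lipschitz continuous in $(\mu,\nu)$.
\end{assumption}

This assumption is in force throughout. A \emph{game} of horizon $T\ge0$ consists of stages $k_0,\dots,k_{T-1}$ and rewards $r_0,\dots,r_T$.

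\subsection{Coordinator Game}
At each time, the Blue coordinator selects a local policy $\pi(u|x)$, or equivalently a next MF in the reachable set
\[
\Gamma_k(\mu,\nu)=\Big\{\sum_{x,u}\mu(x)\,\pi(u|x)\,f(\cdot|x,u,\mu,\nu)\ :\ \pi(\cdot|x)\in\P(\U)\text{ for all }x\Big\}.
\]
The Red reachable set $\Theta_k(\mu,\nu)$ is defined in the same way from $g$.
Both sets are nonempty, compact and convex. Define
\[
\lT_kW(\mu,\nu)=\max_{\mu'\in\Gamma_k(\mu,\nu)}\ \min_{\nu'\in\Theta_k(\mu,\nu)}W(\mu',\nu'),
\]
and let $\uT_kW$ be the corresponding min-max.
These operators are positively homogeneous and nonexpansive in the supremum norm.
They map Lipschitz functions to Lipschitz functions~\citep[Theorem~3]{guan2023}.
The lower and upper values are given by $\lJ_T=\uJ_T=r_T$ and
\begin{equation}\label{eq:dp}
\lJ_t=r_t+\lT_{k_t}\lJ_{t+1},\qquad \uJ_t=r_t+\uT_{k_t}\uJ_{t+1}.
\end{equation}
We say that the game \emph{has a value} if $\lJ_0=\uJ_0$ at all initial MFs.

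\subsection{Model Classes}

\begin{definition}[Model Class]\label{def:class}
A model class is a pair $(\St,\Rw)$ with the following properties.
The set $\St$ of stages contains all independent stages.
The set $\Rw$ of rewards is nonempty, and $\lambda r+\ell\in\Rw$ whenever $r\in\Rw$, $\lambda\ge0$ and $\ell$ is affine.
The games of the class are those with all $k_t\in\St$ and all $r_t\in\Rw$.
The class is \emph{determined} if each of its games has a value.
\end{definition}

Classes are ordered by inclusion of both components.
The smallest class has independent stages and affine rewards, so that the teams do not interact at all.
Theorem~1 of \citet{guan2023} says that the class of independent stages and concave-convex rewards is determined.
Our goal is to find all determined classes.

\begin{remark}[Symmetry]\label{rem:sym}
Exchanging the teams replaces each reward $W$ by $W^\dagger(\nu,\mu)=-W(\mu,\nu)$.
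This operation maps model classes to model classes and preserves the existence of the value.
Every statement about Blue therefore has a mirror statement about Red, in which ``concave'' and ``convex'' are interchanged.
\end{remark}

\section{Coupling through Reachable Sets}\label{sec:coupling}

\subsection{Support Functions and Coupling Levels}
For affine functions $a$ on $\P(\X)$ and $b$ on $\P(\Y)$, the \emph{support functions} of a stage $k$ are
\[
H_{k,a}(\mu,\nu)=\max_{\mu'\in\Gamma_k(\mu,\nu)}a(\mu'),\qquad
K_{k,b}(\mu,\nu)=\min_{\nu'\in\Theta_k(\mu,\nu)}b(\nu').
\]
They determine the reachable sets, and they can be read off the kernels:
\begin{equation}\label{eq:support}
H_{k,a}(\mu,\nu)=\sum_x\mu(x)\max_u\sum_{x'}f(x'|x,u,\mu,\nu)\,a(\delta_{x'}).
\end{equation}

\begin{definition}[Coupling Level]
The Blue level of a stage $k$ is the smallest number whose condition below holds:
\begin{itemize}
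\item[0:] $\Gamma_k$ depends only on the team's own MF $\mu$;
\item[1:] $\Gamma_k$ depends only on $\mu$, or only on $\nu$;
\item[2:] every $H_{k,a}$ is one-sided, where the side may vary with $a$;
\item[3:] no condition.
\end{itemize}
The Red level is defined in the same way from $\Theta_k$ and $K_{k,b}$, with $\nu$ as the team's own MF.
\end{definition}

\begin{remark}\label{rem:levels}
Every level occurs with affine support functions. The Blue reachable sets
\[
\{\two{\xi}\},\qquad \{\two{\zeta}\},\qquad
\Big\{\two{s}:\tfrac{\xi}{3}\le s\le\tfrac{2+\zeta}{3}\Big\},\qquad
\Big\{\two{\tfrac{\xi+\zeta}{2}}\Big\}
\]
have levels $0,1,2,3$, respectively.
Each is realized by letting one action draw the next state from the lower endpoint and all other actions from the upper endpoint.
The same constructions apply to Red.
\end{remark}

\subsection{Nine Classes}
We use four \emph{shapes} for Lipschitz functions of a single MF: affine ($\aff$), concave ($\cav$), convex ($\vex$) and arbitrary ($\all$).
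They are ordered by inclusion, and $\sA\vee\sB$ is the smallest shape containing $\sA$ and $\sB$.
We write $\sA\oplus\sB$ for the set of functions $A(\mu)+B(\nu)$ with $A$ of shape $\sA$ and $B$ of shape $\sB$.

\begin{definition}
For $i=1,\dots,9$, the class $\Mc_i=(\St_i,\F_i)$ has the rewards $\F_i$ given in Table~\ref{tab:nine}.
A stage belongs to $\St_i$ if all its support functions lie in $\F_i$ and its two levels obey the bounds in row $i$.
\end{definition}

\begin{table}[h]
\centering
\caption{The nine maximal determined classes.}\label{tab:nine}
\begin{tabular}{c|l|c|c}
\toprule
$i$ & \textbf{Rewards and support functions} $\F_i$ & \textbf{Blue level at most} & \textbf{Red level at most}\\
\midrule
1 & concave-convex & 0 & 0\\
2 & $\aff\oplus\aff$ & 3 & 3\\
3 & $\all\oplus\aff$ & 0 & 3\\
4 & $\aff\oplus\all$ & 3 & 0\\
5 & $\cav\oplus\all$ & 2 & 0\\
6 & $\all\oplus\vex$ & 0 & 2\\
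7 & $\cav\oplus\cav$ & 2 & 1\\
8 & $\vex\oplus\vex$ & 1 & 2\\
9 & $\all\oplus\all$ & 1 & 1\\
\bottomrule
\end{tabular}
\end{table}

Independent stages have affine support functions and both levels equal to $0$, so each $\Mc_i$ is a model class.
Exchanging the teams fixes rows 1, 2 and 9, and swaps rows 3 and 4, rows 5 and 6, and rows 7 and 8.

\section{Main Results}\label{sec:main}

\subsection{Classification of the Determined Classes}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lip}, the following are equivalent for every model class:
\begin{enumerate}
\item[(i)] the class is determined;
\item[(ii)] every game of the class with horizon at most six has a value;
\item[(iii)] the class is contained in one of $\Mc_1,\dots,\Mc_9$.
\end{enumerate}
Moreover, no $\Mc_i$ is contained in another. Hence there are exactly nine maximal determined classes.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii).
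Proposition~\ref{prop:suff} below shows that (iii) implies (i), and Proposition~\ref{prop:nec} shows that (ii) implies (iii).

Suppose that $\Mc_i\subseteq\Mc_j$ with $i\ne j$.
Then $\F_i\subseteq\F_j$, which excludes $i=1$ because only $\F_1$ contains the function $\xi\zeta$.
By Remark~\ref{rem:levels}, the level bounds of row $i$ are at most those of row $j$.
This leaves $j=2$ and the pairs $(i,j)=(5,4),(5,7),(6,3),(6,8),(9,7),(9,8)$.
In each of these cases $\F_j\subsetneq\F_i$, a contradiction.
\end{proof}

The following consequences can be read directly from the table.

\begin{corollary}\label{cor:main}
Let $(\St,\Rw)$ be a determined model class.
\begin{enumerate}
\item[(a)] If some reward in $\Rw$ is not separable, then the class is contained in $\Mc_1$.
\item[(b)] If, in some stage of $\St$, the reachable set of one team depends on the MF of the other, then every game of the class has a separable value function.
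\item[(c)] Every support function of every stage in $\St$ is separable.
\end{enumerate}
\end{corollary}

\begin{remark}
The equivalence of (i) and (iii) remains true if $\Rw$ is any set of rewards containing the affine ones.
Indeed, the stage in which nobody moves is independent, and inserting it repeatedly realizes the reward $nr+\ell$ for any integer $n\ge0$.
Rescaling the whole game and passing to limits then shows that closing $\Rw$ as in Definition~\ref{def:class} preserves (i).
\end{remark}

\subsection{Existence of the Value in the Nine Classes}

\begin{proposition}\label{prop:suff}
If $k\in\St_i$ and $W\in\F_i$, then $\lT_kW=\uT_kW\in\F_i$. Consequently, $\Mc_i$ is determined and its value functions lie in $\F_i$.
\end{proposition}

\begin{proof}
The second claim follows from the first by backward induction in~\eqref{eq:dp}.

\emph{Row 1.}
The minimax theorem gives $\lT_kW=\uT_kW$.
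The set $\Gamma_k$ depends only on $\mu$, and the concavity of all $H_{k,a}$ says that its graph is convex.
For fixed $\nu$, the function $\mu'\mapsto\min_{\nu'\in\Theta_k(\nu)}W(\mu',\nu')$ is concave.
Its maximum over $\Gamma_k(\mu)$ is therefore concave in $\mu$.
The mirror argument shows that $\uT_kW$ is convex in $\nu$.

\emph{Rows 2--9.}
Write $W=A(\mu)+B(\nu)$. Both operators return $\max_{\Gamma_k}A+\min_{\Theta_k}B$.
The list of rows is symmetric, so it suffices to prove that $\hat A:=\max_{\Gamma_k}A$ lies in $\F_i$.

In rows 2 and 4, $A$ is affine and $\hat A=H_{k,A}\in\F_i$.
In rows 3 and 6, $\hat A$ depends only on $\mu$.
In rows 8 and 9, $\hat A$ is one-sided.
In row 8 it is also convex, since it is the supremum of $H_{k,a}$ over the affine minorants $a$ of $A$.

In rows 5 and 7, $A$ is concave. Let $E$ be the convex set of its affine majorants.
The minimax theorem~\citep{sion1958} gives
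\[
\hat A=\inf_{a\in E}H_{k,a}.
\]
Hence $\hat A$ is concave in $\mu$ in row 5 and jointly concave in row 7, and it remains to show that $\hat A$ is one-sided.
Let $E_\mu$ and $E_\nu$ consist of those $a\in E$ for which $H_{k,a}$ depends only on $\mu$ and only on $\nu$, respectively.
These sets are closed, and they cover $E$ because the Blue level is at most $2$.
On their intersection, which contains the constant majorants, $H_{k,a}$ is constant.
Let $\alpha(\mu)$, $\beta(\nu)$ and $c$ be the infima of $H_{k,a}$ over $E_\mu$, $E_\nu$ and $E_\mu\cap E_\nu$.
Then $\hat A=\min\{\alpha,\beta\}$ and $\alpha,\beta\le c$.

Suppose that $\alpha(\bar\mu)<c$ and $\beta(\bar\nu)<c$ for some $\bar\mu,\bar\nu$.
Choose $a\in E_\mu$ and $a'\in E_\nu$ whose support functions are smaller than $c$ at $(\bar\mu,\bar\nu)$.
The segment from $a$ to $a'$ is connected, so it contains some $a''\in E_\mu\cap E_\nu$.
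Since $H_{k,a}(\bar\mu,\bar\nu)$ is convex in $a$, we get $H_{k,a''}<c$, contrary to the definition of $c$.
Thus one of $\alpha,\beta$ is identically $c$, and $\hat A$ equals the other.
\end{proof}

\subsection{Saddle-Stable Functions}
The converse starts from a property that value functions of a determined class must have.

\begin{definition}\label{def:stable}
A Lipschitz function $W$ is \emph{saddle-stable} if, for every slice $w$ of $W$ and all $\lambda,\kappa\in\mathbb{R}$, the function $w(p,q)+\lambda p+\kappa q$ has a saddle point on $[0,1]^2$, where $p$ maximizes and $q$ minimizes.
\end{definition}

This property is preserved by positive scaling and by $W\mapsto W^\dagger$.
We need three facts about it, which are proved in Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:chord}
Let $w$ be a slice of a saddle-stable function, and let $\varphi_\kappa(p)=\min_q\,[w(p,q)+\kappa q]$.
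If $\varphi_\kappa(p)\le(1-p)\varphi_\kappa(0)+p\varphi_\kappa(1)$ for all $p$ and $\kappa$, then $w$ satisfies~\eqref{eq:mixed}.
\end{lemma}

\begin{lemma}\label{lem:flat}
Let $W$ be saddle-stable, and let $M(\nu)=\max_\mu W(\mu,\nu)$.
Suppose that $W(\mu,\cdot)$ is constant in a neighborhood of $\nu$ whenever $W(\mu,\nu)<M(\nu)$.
Then $W$ is one-sided.
\end{lemma}

\begin{lemma}\label{lem:barrier}
Let $H$ be saddle-stable. Suppose that, for every $c\in\mathbb{R}$, some saddle-stable function $W_c\le0$ vanishes exactly on $\{H\ge c\}$.
Then $H$ is one-sided.
\end{lemma}

\subsection{Necessity}
Throughout this subsection, $(\St,\Rw)$ is a model class in which every game of horizon at most six has a value.
For $0\le n\le6$, let $\W_n$ be the set of Lipschitz functions that are uniform limits of value functions $\lJ_0$ of games in the class with horizon at most $n$.
These sets increase with $n$ and have the following properties.
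\begin{enumerate}
\item[(P1)] $\Rw\subseteq\W_0$. Each $\W_n$ is closed under nonnegative scaling, under adding affine functions, and under uniform limits that are Lipschitz.
\item[(P2)] If $W\in\W_n$ with $n\le5$, $k\in\St$ and $r\in\Rw$, then $r+\lT_kW=r+\uT_kW\in\W_{n+1}$. In particular, all support functions lie in $\W_1$.
\item[(P3)] Every member of $\W_5$ is saddle-stable.
\end{enumerate}
For (P1), scale all rewards or add an affine function to $r_0$.
For (P2), place the reward $r$ and the stage $k$ in front of a game of horizon at most $n$. Both games have a value, and the resulting identity passes to uniform limits.

For (P3), we introduce a family of independent kernels.
Let $\mu^0,\mu^1\in\P(\X)$, and let $l\le h$ be affine maps from $\P(\X)$ to $[0,1]$.
At state $x$, let one action draw the next state from $\mu^{l(\delta_x)}$ and all other actions from $\mu^{h(\delta_x)}$.
The resulting reachable set is the \emph{window}
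\begin{equation}\label{eq:window}
\{\mu^p:\ l(\mu)\le p\le h(\mu)\}.
\end{equation}
Red has windows of the same kind.
If $\mu^0\ne\mu^1$ and $\nu^0\ne\nu^1$, then $\lambda p+\kappa q$ is a slice of an affine function.
In this case, (P1) and (P2), with the windows $l=0$, $h=1$ for both teams, give the saddle point required in Definition~\ref{def:stable}.
The remaining slices depend on at most one variable, and the requirement is then trivial.

The next lemma shows that a single failure of separability, convexity or concavity, however small, supplies test functions.

\begin{lemma}\label{lem:gadget}
Let $W\in\W_n$ with $n\le5$, and let $a,a'$ be affine functions on $\P(\X)$.
\begin{enumerate}
\item[(a)] If $W$ is not separable, then some member of $\W_{n+1}$ is not convex in $\mu$.
\item[(b)] If $W$ is not convex in $\mu$, then for every $c\in\mathbb{R}$ there is a nondecreasing function $\chi$ on the range of $a$, with $\chi(z)<0$ for $z<c$ and $\chi(z)=0$ for $z\ge c$, such that $\chi\circ a\in\W_{n+1}$.
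\item[(c)] If $W$ is not concave in $\mu$, then $\max\{a,a'\}\in\W_{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a slice that violates~\eqref{eq:mixed}, and an affine $b$ with $b(\nu^q)=q$.
Apply to $W+\kappa b$ the stage in which Blue does not move and Red has the window $l=0$, $h=1$.
This shows that $\mu\mapsto\min_q[W(\mu,\nu^q)+\kappa q]$ lies in $\W_{n+1}$.
By (P3) and Lemma~\ref{lem:chord}, this function is not convex for some $\kappa$.

(b) After adding an affine function to $W$, we can choose $\bar\nu$ and $\mu^0\neq\mu^1$ such that $\varphi(p)=W(\mu^p,\bar\nu)$ satisfies $\varphi(0)=\varphi(1)<\max\varphi=0$.
Let $p_*\in(0,1)$ be the smallest maximizer.
Send the Red MF to $\bar\nu$, and give Blue the window~\eqref{eq:window} with $l=0$ and $h=p_*+\epsilon(a-c)$.
Here $\epsilon>0$ is small enough that $0\le h\le1$.
This stage maps $W$ to $\chi\circ a$, where
\[
\chi(z)=\max\{\varphi(p):\ 0\le p\le p_*+\epsilon(z-c)\}.
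\]
This $\chi$ has the stated properties.

(c) We may now arrange that $\varphi(0)=\varphi(1)>\min\varphi$.
Since $\varphi$ is Lipschitz, the set where $\varphi'$ vanishes or fails to exist has an image of measure zero.
Choose a number in $(\min\varphi,\varphi(0))$ outside this image, and subtract it from $W$.
Let $(p_-,p_+)$ be a connected component of $\{\varphi<0\}$.
Then $0<p_-<p_+<1$, $\varphi(p_\pm)=0$, and the numbers $d_-=-\varphi'(p_-)$ and $d_+=\varphi'(p_+)$ exist and are positive.
Adding a common constant, assume that $a,a'\ge0$.
Send the Red MF to $\bar\nu$ and, for small $\epsilon>0$, use the window
\[
l=p_--\epsilon a/d_-,\qquad h=p_++\epsilon a'/d_+.
\]
The maximum of $\varphi$ on $[p_-,p_+]$ is $0$.
On $[l,p_-]$ and $[p_+,h]$, the maxima are $\epsilon a+o(\epsilon)$ and $\epsilon a'+o(\epsilon)$, uniformly in $\mu$.
The stage thus maps $W$ to $\epsilon\max\{a,a'\}+o(\epsilon)$.
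Divide by $\epsilon$, let $\epsilon\to0$, and use (P1).
\end{proof}

We now apply the coupled stages to these test functions.

\begin{lemma}\label{lem:levels}
Let $k\in\St$.
\begin{enumerate}
\item[(a)] If some member of $\W_3$ is not convex in $\mu$, then the Blue level of $k$ is at most $2$.
\item[(b)] If some member of $\W_3$ is not concave in $\mu$, then the Blue level of $k$ is at most $1$.
\item[(c)] Suppose that the Blue level of $k$ is positive. If some member of $\W_1$ is not convex in $\mu$, then some member of $\W_3$ is not convex in $\nu$. The same holds with ``concave'' in both places.
\item[(d)] Every $H_{k,a}$ is separable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H_a=H_{k,a}$. For nondecreasing $\chi$, we have
\begin{equation}\label{eq:commute}
\lT_k(\chi\circ a)=\chi\circ H_a,\qquad \lT_k\max\{a,a'\}=\max\{H_a,H_{a'}\}.
\end{equation}

(a) Fix $a$. For each $c$, Lemma~\ref{lem:gadget}(b) and~\eqref{eq:commute} give a nonpositive function $\chi\circ H_a\in\W_5$ that vanishes exactly on $\{H_a\ge c\}$.
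By (P3) and Lemma~\ref{lem:barrier}, $H_a$ is one-sided.

(b) By Lemma~\ref{lem:gadget}(c) and~\eqref{eq:commute}, $\max\{H_a,H_{a'}\}\in\W_5$ for all $a,a'$.
Taking $a'$ constant shows that $\max\{H_a,c\}-c$ is saddle-stable.
This function is nonnegative and vanishes exactly on $\{H_a\le c\}$.
Lemma~\ref{lem:barrier}, applied to $H_a^\dagger$, shows that $H_a$ is one-sided.

If the Blue level were exactly $2$, there would be $a,a'$ such that $H_a=\alpha(\mu)$ and $H_{a'}=\beta(\nu)$ are both nonconstant.
Add constants so that $\min\alpha=\min\beta=0$.
Then $W=\max\{\alpha,\beta\}$ is saddle-stable and not one-sided.
The maximum of $W^\dagger(\nu,\mu)$ over $\nu$ is $-\alpha(\mu)$.
Where $W^\dagger$ is smaller than this maximum, we have $\beta(\nu)>\alpha(\mu)$, so $W^\dagger(\nu,\cdot)$ is constant near $\mu$.
This contradicts Lemma~\ref{lem:flat} for $W^\dagger$.

(c) There are $a$ and $\bar\mu$ such that $H_a(\bar\mu,\cdot)$ is not constant.
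Choose $c$ strictly between its minimum and its maximum.
In the first case, $\chi\circ H_a\in\W_3$.
Its section at $\bar\mu$ is nonconstant and attains its maximum on a nonempty open subset of $\P(\Y)$, so it is not convex.
In the second case, $\max\{H_a,c\}\in\W_3$.
Its section is nonconstant and attains its minimum on a nonempty open set, so it is not concave.

(d) If $H_a\in\W_1$ were not separable, Lemma~\ref{lem:gadget}(a) would give a member of $\W_2$ that is not convex in $\mu$.
Part (a) would then make $H_a$ one-sided, and hence separable.
\end{proof}

\begin{proposition}\label{prop:nec}
If every game of a model class with horizon at most six has a value, then the class is contained in some $\Mc_i$.
\end{proposition}

\begin{proof}
Let $L_B$ and $L_R$ be the largest Blue and Red levels in $\St$.
Let $\sA_n$ be the smallest shape containing all sections $W(\cdot,\nu)$ with $W\in\W_n$, and define $\sB_n$ from the sections $W(\mu,\cdot)$. Set
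\[
\sA=\begin{cases}\sA_1\vee\sB_1,&L_R>0,\\ \sA_1,&L_R=0,\end{cases}
\qquad
\sB=\begin{cases}\sA_1\vee\sB_1,&L_B>0,\\ \sB_1,&L_B=0.\end{cases}
\]
Lemma~\ref{lem:levels}(c) and its mirror statement give $\sA\subseteq\sA_3$ and $\sB\subseteq\sB_3$.
Parts (a) and (b) of that lemma, their mirror statements, and the definitions of $\sA$ and $\sB$ now yield
\begin{equation}\label{eq:rules}
\begin{aligned}
&L_B\le2\ \text{ if }\sA=\cav, &\quad&L_B\le1\ \text{ if }\sA\in\{\vex,\all\}, &\quad&L_B=0\ \text{ unless }\sA\subseteq\sB,\\
&L_R\le2\ \text{ if }\sB=\vex, &&L_R\le1\ \text{ if }\sB\in\{\cav,\all\}, &&L_R=0\ \text{ unless }\sB\subseteq\sA.
\end{aligned}
\end{equation}

\emph{Case 1: all rewards are separable.}
By Lemma~\ref{lem:levels}(d) and its mirror statement, all support functions are separable too.
Rewards and support functions belong to $\W_1$, so they lie in $\sA\oplus\sB$.
For each of the sixteen pairs of shapes, the following table gives the bounds on $(L_B,L_R)$ from~\eqref{eq:rules} and a class that contains $(\St,\Rw)$.
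\begin{center}
\begin{tabular}{l|cccc}
\toprule
 & $\sB=\aff$ & $\sB=\cav$ & $\sB=\vex$ & $\sB=\all$\\
\midrule
$\sA=\aff$ & $(3,3),\ \Mc_2$ & $(3,0),\ \Mc_4$ & $(3,0),\ \Mc_4$ & $(3,0),\ \Mc_4$\\
$\sA=\cav$ & $(0,3),\ \Mc_3$ & $(2,1),\ \Mc_7$ & $(0,0),\ \Mc_1$ & $(2,0),\ \Mc_5$\\
$\sA=\vex$ & $(0,3),\ \Mc_3$ & $(0,0),\ \Mc_9$ & $(1,2),\ \Mc_8$ & $(1,0),\ \Mc_9$\\
$\sA=\all$ & $(0,3),\ \Mc_3$ & $(0,1),\ \Mc_9$ & $(0,2),\ \Mc_6$ & $(1,1),\ \Mc_9$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Case 2: some reward $r$ is not separable.}
Lemma~\ref{lem:gadget}(a) and its mirror statement give $\sA\supseteq\cav$ and $\sB\supseteq\vex$.
Suppose that $\sA=\all$.
Take a slice $w$ of $r$ that violates~\eqref{eq:mixed}, a Lipschitz constant $L$ of $w$ in $p$, and an affine $a$ with $a(\mu^p)=p$.
Since $\sA_3=\all$, Lemma~\ref{lem:gadget}(c) gives $2L|a-\frac12|\in\W_4$.
Applying (P2) with the stage in which nobody moves, we obtain
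\[
r+2L\,|a-\tfrac12|\in\W_5 .
\]
For each $\kappa$, the function $p\mapsto\min_q[w(p,q)+\kappa q]$ is $L$-Lipschitz, so it exceeds its chord by at most $2L\min\{p,1-p\}$.
The function $2L|p-\frac12|$ lies below its chord by exactly this amount.
Lemma~\ref{lem:chord} therefore applies to $w+2L|p-\frac12|$, and it follows that $w$ satisfies~\eqref{eq:mixed}, a contradiction.

Hence $\sA=\cav$, and by symmetry $\sB=\vex$.
All members of $\W_1$ are then concave-convex, and~\eqref{eq:rules} gives $L_B=L_R=0$.
The class is contained in $\Mc_1$.
\end{proof}

\subsection{Optimality of the Horizon}
The preceding proof uses up to three coupled stages.
One creates curvature in the value function, one passes it to the other team, and one combines the two MFs.
Each may need an independent stage in front of it, and the next result shows that all six steps can be necessary.

\begin{theorem}\label{thm:six}
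If $\max\{|\X|,|\Y|\}\ge3$, there is a model class with affine rewards in which every game of horizon at most five has a value and some game of horizon six does not.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:six}.
\end{proof}

\subsection{Finite-Population Games}
Consider $N_1$ Blue and $N_2$ Red agents, and let $\underline N=\min\{N_1,N_2\}$.
The kernels and rewards are fixed and are evaluated at the empirical distributions (EDs).
Each agent has its own Markov policy, which depends on its state and the two EDs.
Given the joint states, the agents act and move independently.
For given initial joint states, let $\lJ^N$ and $\uJ^N$ be the max-min and min-max of the expected total reward over these possibly non-identical team strategies.
We use two results of \citet{guan2023} and their mirror statements.
\begin{enumerate}
\item[(F1)] (Their Lemmas 1 and 3.) Given the joint states and a Blue team policy, the next Blue ED is within expected total variation distance $|\X|/(2\sqrt{N_1})$ of a fixed point of the reachable set. If all agents use one local policy, this is the point reached by that policy.
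\item[(F2)] (Their Lemma 5.) The identical Blue strategy induced by the maximizers in the lower recursion~\eqref{eq:dp} earns at least $\lJ_0-\res$ against every Red team strategy. Here $\lJ_0$ is evaluated at the initial EDs, and the error is uniform in the initial joint states.
\end{enumerate}

\begin{theorem}\label{thm:finite}
If a model class is contained in some $\Mc_i$, then each of its games satisfies $\uJ^N-\lJ^N=\res$.
Otherwise, the class contains a game of horizon at most six with the following property.
There are $\delta>0$ and $(\mu_0,\nu_0)$ such that $\uJ^N-\lJ^N\to\delta$ whenever $\underline N\to\infty$ and the initial EDs converge to $(\mu_0,\nu_0)$.
\end{theorem}

\begin{proof}
By (F2) and its mirror statement,
\begin{equation}\label{eq:sandwich}
\lJ_0-\res\le\lJ^N\le\uJ^N\le\uJ_0+\res.
\end{equation}
Together with Theorem~\ref{thm:main}, this proves the first claim.

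For the second claim, take a shortest game of the class that has no value.
Its horizon is between one and six, and minimality gives $\lJ_1=\uJ_1$.
Fix the initial joint states and a Blue team strategy, and let $\mu'\in\Gamma_{k_0}$ be the point supplied by (F1) at time $0$.
Let Red use at time $0$ a local policy that reaches a minimizer of $\uJ_1(\mu',\cdot)$ over $\Theta_{k_0}$, and use the strategy from the mirror of (F2) afterwards.
Since $\uJ_1$ is Lipschitz, the expected total reward is at most
\[
r_0+\min_{\nu'\in\Theta_{k_0}}\uJ_1(\mu',\nu')+\res\le\lJ_0+\res,
\]
where the inequality uses $\uJ_1=\lJ_1$.
With~\eqref{eq:sandwich}, this gives $\lJ^N=\lJ_0+\res$, and by symmetry $\uJ^N=\uJ_0+\res$.
Choose $(\mu_0,\nu_0)$ at which $\delta=\uJ_0-\lJ_0$ is positive, and use the continuity of both values.
\end{proof}

In the second case, sufficiently large teams started near $(\mu_0,\nu_0)$ have no $\epsilon$-Nash equilibrium with respect to team deviations, for any fixed $\epsilon<\delta/2$.

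\section{Examples}\label{sec:ex}
In this section each team has two states, so the MFs are described by $\xi$ and $\zeta$.

\subsection{Example 1: Congestion}
Suppose that a Blue agent at $x^1$ may stay or try to move to $x^2$, and that an attempt succeeds with probability $1-\xi/2$.
Agents at $x^2$ stay there. The reachable set is
\[
\{\two{s}:\ \xi^2/2\le s\le\xi\},
\]
whose graph is convex.
If the Red kernel is independent or of the same form, the stage belongs to $\St_1$.
The value thus exists for every horizon and all concave-convex rewards, although the dynamics are not independent.

\subsection{Example 2: Numerical Advantage}
In the first numerical example of \citet{guan2023}, the Blue transitions are driven by the advantages $d_1=0.6\xi-0.4\zeta$ and $d_2=0.6(1-\xi)-0.4(1-\zeta)$ at the two nodes.
For $a(\mu')=\mu'(x^1)$, formula~\eqref{eq:support} gives
\[
H_{k,a}=\tfrac12+\tfrac12\,\xi\max\{d_1,-0.3d_1\}+\tfrac12(1-\xi)\max\{-d_2,0.3d_2\}.
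\]
At $(\xi,\zeta)=(0,0),(1,1),(0,1),(1,0)$, this function equals $0.53$, $0.6$, $0.59$ and $0.8$.
It violates~\eqref{eq:mixed}.
By Corollary~\ref{cor:main}(c), no determined model class contains this stage, even if only affine rewards are allowed.

\subsection{Example 3: Two Incompatible Couplings}
Fix $0<\epsilon\le\frac12$, and consider two stages in which Red does not move.
In the first, each Blue agent copies the node of a random Red agent with probability $\epsilon$ and otherwise stays, so that $\xi'=(1-\epsilon)\xi+\epsilon\zeta$.
In the second, a Blue agent at $x^1$ stays with probability $\xi$ and $x^2$ is absorbing, so that $\xi'=\xi^2$.
The first stage lies in $\St_2$ and the second in $\St_9$, so each is harmless on its own with affine rewards.

Now play three stages: one in which both teams move freely, then the copying stage, and then the squaring stage.
Let $r_0=r_1=0$, $r_2=-\xi$ and $r_3=\xi$.
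If the teams first move to $(\xi,\zeta)$, the total reward is $z^2-\frac14$, where
\[
z=(1-\epsilon)(\xi-\tfrac12)+\epsilon(\zeta-\tfrac12).
\]
The max-min of $|z|$ is $(1-2\epsilon)/2$, and its min-max is $(1-\epsilon)/2$. Hence
\[
\uJ_0-\lJ_0=\frac{\epsilon}{2}-\frac{3\epsilon^2}{4}>0
\]
at all initial MFs. The gap is of first order in the strength of the cross-team coupling.

\section{Conclusion}
We classified the model classes of Lipschitz zero-sum mean-field team games in which the coordinator value always exists.
Once the rewards make the teams interact, independence of the dynamics can be relaxed to convex coupling within each team and no further.
The eight other maximal classes have separable values.
Any class outside the nine already fails at horizon six, and the failure persists in large finite populations.
Our proofs rely on the freedom to insert independent stages and to vary the rewards over time.
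They do not classify conditions that apply only to time-invariant games or that tie the rewards to the kernels, and we leave these questions open.

\appendix

\section{Proof of the Saddle-Stability Results}\label{app:stable}

\subsection{Proof of Lemma~\ref{lem:chord}}
Fix $\kappa$ and let $\lambda=\varphi_\kappa(0)-\varphi_\kappa(1)$.
By hypothesis, $\varphi_\kappa(p)+\lambda p$ is maximized at both $p=0$ and $p=1$.
The maximum is the value of the game $w+\lambda p+\kappa q$.
Let $q_\kappa$ be the Red component of a saddle point of this game. Then
\[
w(i,q_\kappa)+\lambda i+\kappa q_\kappa\le\varphi_\kappa(i)+\lambda i,\qquad i=0,1,
\]
so $q_\kappa$ attains the minimum in both $\varphi_\kappa(0)$ and $\varphi_\kappa(1)$.

Thus the two concave Lipschitz functions $\kappa\mapsto\varphi_\kappa(i)$ have a common supergradient at every $\kappa$.
Their derivatives agree almost everywhere, and their difference is constant.
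As $\kappa\to+\infty$, we have $\varphi_\kappa(i)\to w(i,0)$.
As $\kappa\to-\infty$, we have $\varphi_\kappa(i)-\kappa\to w(i,1)$.
It follows that $w(1,0)-w(0,0)=w(1,1)-w(0,1)$. \qed

\subsection{Proof of Lemma~\ref{lem:flat}}
We first record a consequence of the hypothesis.
\begin{itemize}
\item[$(*)$] If $S\subseteq\P(\Y)$ is connected, $M>c$ on $S$, and $W(\mu,\cdot)$ equals $c$ at one point of $S$, then $W(\mu,\cdot)=c$ on the closure of $S$.
\end{itemize}
Indeed, $\{\nu\in S:W(\mu,\nu)=c\}$ is both open and closed in $S$.
Suppose now that $W$ is not one-sided.

\emph{Choice of a slice.}
If $M$ were constant, $(*)$ would make every section $W(\mu,\cdot)$ constant. So $M$ is not constant, and the closed sets
\[
\{\mu:W(\mu,\cdot)\text{ is constant}\},\qquad \{\mu:W(\mu,\cdot)=M\}
\]
are disjoint.
Neither is all of $\P(\X)$, so by connectedness some $\mu^0$ lies outside both.
Choose $\nu^0$ with $c:=W(\mu^0,\nu^0)<M(\nu^0)$.
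Since $W(\mu^0,\cdot)$ is not constant, $(*)$ shows that $M\le c$ at some point.
On the segment from $\nu^0$ to that point, let $\nu^1$ be the first point where $M=c$.
Let $\mu^1$ maximize $W(\cdot,\nu^0)$.

Let $w$ be the corresponding slice of $W-c$, and put $m(q)=M(\nu^q)-c$.
Using $(*)$ once more, we have
\[
w(p,q)\le m(q),\qquad m>0\text{ on }[0,1),\qquad m(1)=0,\qquad w(0,\cdot)=0,\qquad w(1,0)=m(0).
\]

\emph{Choice of the linear terms.}
Let $L>0$ be a Lipschitz constant of $w$ in $p$. Set $\lambda=m(0)/2$ and $\theta=L/(L+\lambda)<1$, and choose
\[
0<\kappa<\min\Big\{\lambda,\ \min_{0\le q\le\theta}m(q)\Big\}.
\]
Let $(p^*,q^*)$ be a saddle point of $w-\lambda p+\kappa q$, and let $w^*=w(p^*,q^*)$.
The deviations to $p=0$, to $q=1$ and to $q=0$ give, in this order,
\[
0\le\lambda p^*\le w^*,\qquad w^*\le\kappa(1-q^*),\qquad w^*+\kappa q^*\le w(p^*,0)\le Lp^*.
\]
Hence $\kappa q^*\le Lp^*\le L\kappa(1-q^*)/\lambda$, which means that $q^*\le\theta$.
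Therefore $w^*\le\kappa<m(q^*)$, and $w(p^*,\cdot)$ is constant near $q^*$.
Since $\kappa>0$, the optimality of $q^*$ forces $q^*=0$.
The deviation to $p=1$ now gives
\[
\lambda=m(0)-\lambda\le w^*-\lambda p^*\le\kappa,
\]
which contradicts the choice of $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:barrier}}
We verify the hypothesis of Lemma~\ref{lem:flat} for $H$.
Let $H(\mu^1,\bar\nu)<H(\mu^0,\bar\nu)$.
By continuity, $\bar\nu$ has a convex neighborhood $O$ in $\P(\Y)$ such that
\[
\sup_{\nu\in O}H(\mu^1,\nu)<\inf_{\nu\in O}H(\mu^0,\nu).
\]
We claim that $H(\mu^1,\cdot)$ is constant on $O$.
If not, choose $\nu^0,\nu^1\in O$ and $c$ with $H(\mu^1,\nu^0)>c>H(\mu^1,\nu^1)$, and let $w$ be the corresponding slice of $W_c$.
Then $w\le0$ and $w(0,\cdot)=0$. By continuity, there is $\eta\in(0,1)$ such that
\[
w(1,q)=0\ \text{ for }q\le\eta,\qquad w(p,1)\le-\eta\ \text{ for }p\ge1-\eta.
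\]
Consider the payoff
\[
G(p,q)=\frac{2}{\eta^2}\,w(p,q)+p+\frac{q}{\eta}.
\]
Blue can answer $q\le\eta$ with $p=1$ and $q>\eta$ with $p=0$, so $\min_q\max_pG\ge1$.
Red can answer $p\le1-\eta$ with $q=0$, which gives $G\le1-\eta$.
It can answer $p>1-\eta$ with $q=1$, which gives $G\le1-1/\eta<0$.
Thus $\max_p\min_qG\le1-\eta$.
This contradicts the saddle-stability of $W_c$ and proves the claim. \qed

\section{Proof of Theorem~\ref{thm:six}}\label{app:six}
By symmetry, assume that $|\Y|\ge3$.
Take the affine rewards, the independent stages, and three further stages.
In these three, every agent draws its next state from the following distributions, whatever its state and action:
\begin{align*}
k^{(1)}&:\quad \mu'=\two{(\xi-\tfrac12)_+}, && \nu'=\two{0},\\
k^{(2)}&:\quad \mu'=\two{\nu(y^3)/2}, && \nu'=\two{0},\\
k^{(3)}&:\quad \mu'=\two{0}, && \nu'=\two{(\xi+\zeta)/2}.
\end{align*}
The stage $k^{(3)}$ has Red level $3$, which only rows 2 and 3 allow.
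The stage $k^{(1)}$ has a non-affine support function, which excludes row 2.
The stage $k^{(2)}$ has Blue level $1$, which excludes row 3.
By Theorem~\ref{thm:main}, some game of horizon at most six has no value.

We next describe the value functions of the short games, up to an additive affine term.
At each step the continuation value is separable, so the max-min and the min-max agree.
\begin{itemize}
\item \emph{Horizon at most 1.} The value is a multiple of $(\xi-\frac12)_+$, because only $k^{(1)}$ has non-affine support functions.
\item \emph{Horizon at most 2.} The value is a function of $\mu$. Independent stages and $k^{(1)}$ preserve $\all\oplus\aff$. The stages $k^{(2)}$ and $k^{(3)}$ are affine maps into $\{\xi\le\frac12\}$, where the continuation value is affine.
\item \emph{Horizon at most 3.} The value is a function of $\mu$ or a function of $\nu(y^3)$. The second form comes from $k^{(2)}$. The stage $k^{(3)}$ gives an affine function because it makes $\mu'$ constant.
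\item \emph{Horizon at most 4.} The value is separable. All stages other than $k^{(3)}$ lie in $\St_9$. The stage $k^{(3)}$ makes both $\mu'$ and $\nu'(y^3)$ constant, so it again gives an affine function.
\end{itemize}
A game of horizon five thus has a separable continuation value after its first stage, and so it has a value.
The game without a value must therefore have horizon exactly six. \qed

\end{document}
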